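# The Price of Removing Local Minima from Loading Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

*We determine how many weights a learning machine of arbitrary architecture needs for its error surface to have no bad local minima. Let $d$ be the smaller of the number of training patterns and the least dimension in which the concepts to be learned are linearly separable. Removing all bad stationary points takes exactly $d$ weights, whereas removing only the bad local minima takes $\sqrt{2d}+O(1)$. Below this threshold, every piecewise smooth machine has a local minimum at chance level on some correctly labelled training set. Above it, there is a machine on which gradient descent succeeds from almost every starting point. The construction applies to all smooth convex problems in $d$ variables. A variant with at most $2\sqrt n+7$ weights for $n$ examples also guarantees generalization.*

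**Index Terms-** Gradient descent, linear separability, local minima, overparametrization, sign rank.

## 1. Introduction

When gradient descent stalls, the usual remedy is to redesign the machine. One adds units, changes the input coding, and hopes for a better error surface. Frasconi, Gori, Fanelli, and Protasi [11] made this freedom part of the theory. They attached to a concept a family of loading problems that a designer can derive from it, and called the family *non-suspect* when the shape of the error surface guarantees the success of gradient descent.

They pointed to two designs that remove local minima. The first gives the network one hidden unit per example [19, 25]. The second enlarges the input until the examples are linearly separable [12]. Both are expensive, and both put generalization at risk. Whether a cheaper design exists is a question about all architectures at once, so results on particular networks cannot settle it.

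In this paper we answer it in terms of the number of weights. If all bad stationary points must disappear, nothing improves on memorization and linear separation. If saddles are tolerated, a third design exists, which needs only the square root of twice as many weights. This number is optimal up to an additive constant. In particular, about $\sqrt{2n}$ weights are necessary and sufficient to load $n$ arbitrary examples without bad local minima.

The main tool is a reparametrization that turns every smooth convex problem in $d$ variables, to any prescribed accuracy, into a problem without bad local minima in fewer than $\sqrt{2d}+4$ variables. The resulting machines are large and badly conditioned. They establish the threshold and are not proposed for practical use.

## 2. Design choices for a class of concepts

Let $X$ be a finite set of patterns and $\mathcal C$ a class of concepts $c:X\to\{-1,1\}$.

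**Definition 1** *An architecture with $m$ weights is a map $Y:X\times\mathbb R^m\to\mathbb R$ which is continuous in $W\in\mathbb R^m$, is of class $C^2$ on an open dense set, and satisfies $Y(x,0)=0$.*

The input representation is part of $Y$, and there is no restriction on depth, connectivity, or fixed components. Sigmoidal and rectifier networks are included. The last condition says that the machine has an undecided state.

A training set consists of a set $S\subseteq X$, positive frequencies $D(x)$ summing to one, and targets $t(x)$. Its error is

$$E(W)=\sum_{x\in S}D(x)\,\bigl(Y(x,W)-t(x)\bigr)^2. \tag{1}$$

Rational frequencies describe an ordinary list of examples with repetitions. The training set is *$(\mathcal C,n)$-admissible* if $|S|\le n$ and $t$ agrees with a concept in $\mathcal C$. In that case $E(0)=1$, which is the chance level.

**Definition 2** *Fix $0<\epsilon<1$. We denote by $m_1(\mathcal C,n)$ the least number of weights of an architecture for which, on every admissible training set, all stationary points have $E<\epsilon$. We define $m_2(\mathcal C,n)$ in the same way, with local minima in place of stationary points.*

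The *sign rank* $\operatorname{sr}(\mathcal C)$ is the least dimension of a representation $\phi$ in which every concept is linearly separable. This means that for each $c\in\mathcal C$ some vector $a$ satisfies $c(x)\langle a,\phi(x)\rangle>0$ on $X$. Both $m_1$ and $m_2$ will be governed by

$$d(\mathcal C,n)=\min\{n,\operatorname{sr}(\mathcal C)\}. \tag{2}$$

Earlier positive results for general data, such as [18, 23], need a layer as wide as the number of examples or as the dimension of an underlying linear model. The quantity $\sqrt{2n}$ appears in [5, 8], but there it is a rank or a number of hidden units, each carrying a whole vector of weights. About $\sqrt n$ weights can *represent* $n$ examples [22], but that result gives no guarantee on the error surface. Bad local minima are known for many particular networks [6, 7, 21].

The relation between distribution-free gradient learning and linear models is studied in [1, 4, 13], which concern trajectories from a chosen initialization. Adding a penalty to (1), as in [17], gives a different problem, which we do not consider.

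## 3. Local minima from second-order features

Call $W_0$ *regular* if $Y$ is $C^2$ near $W_0$ and, for every $S\subseteq X$, the map $Y_S(W)=(Y(x,W))_{x\in S}$ has constant rank near $W_0$. Regular points are dense, since rank is lower semicontinuous and there are finitely many sets $S$. At a regular point, let

$$\phi_2(x)\in\mathbb R^p,\qquad p=\frac{m(m+3)}2,$$

collect the first and second derivatives of $Y(x,\cdot)$.

Making the residual orthogonal to derivatives is a known way of producing local minima (compare [7], where the targets are chosen for this purpose). The number $p$ also occurs, for the same geometric reason, in Kuiper's bound for tight immersions [14]. Here the targets are imposed by a concept, and we choose the examples.

**Lemma 1** *Let $W_0$ be regular, and suppose that*

$$\sum_{x\in S}D(x)\bigl(Y(x,W_0)-t(x)\bigr)\phi_2(x)=0. \tag{3}$$

*Then $W_0$ is a local minimum of $E$. A local minimum persists near $W_0$ under small changes of the frequencies on $S$.*

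*Proof:* By (3), at $W_0$ we have $\nabla E=0$ and $\nabla^2E=2\sum_x D(x)\nabla Y\,\nabla Y^{T}$. This matrix is positive semidefinite and has the same rank $r$ as $Y_S$.

By the constant rank theorem, locally $Y_S=\iota\circ\pi$, where $\pi$ is a submersion into $\mathbb R^r$. Hence $E=G\circ\pi$, and $G$ has a stationary point at $\pi(W_0)$ whose Hessian is positive definite. Such a minimum persists under small perturbations. Since $\pi$ is open and does not depend on $D$, both claims follow. $\diamond$

**Theorem 1** *Consider any architecture with $m$ weights, and any nonempty open set $\Omega$ of weights on which all outputs lie in $(-1,1)$.*

1. *If $m<d(\mathcal C,n)$, some admissible training set has a stationary point in $\Omega$.*
2. *If $m(m+3)/2<d(\mathcal C,n)$, some admissible training set with rational frequencies has a local minimum in $\Omega$.*

*Proof:* We prove the second claim. Choose a regular $W_0\in\Omega$. Since $p<\operatorname{sr}(\mathcal C)$, some $c\in\mathcal C$ is not linearly separable in the representation $\phi_2$. The origin therefore lies in the convex hull of the vectors $c(x)\phi_2(x)$. By Carathéodory's theorem,

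$$\sum_{x\in S}\mu_x\,c(x)\phi_2(x)=0$$

for some positive $\mu_x$ and some $S$ with $|S|\le p+1\le n$. Take $D(x)$ proportional to $\mu_x/(1-c(x)Y(x,W_0))$. As $Y-c=-c(1-cY)$, equation (3) holds with $t=c$. Lemma 1 gives the local minimum and allows rational frequencies.

For the first claim, use only the $m$ first derivatives. $\diamond$

If $\Omega$ is a small neighborhood of the origin, these points have error arbitrarily close to $1$. Theorem 1 is thus a converse to the separability condition of [12]. An architecture without bad local minima on any training set labelled by $\mathcal C$ makes $\mathcal C$ linearly separable in dimension $p$.

For instance, parities on $\ell$ bits have sign rank at least $2^{\ell/2}$ [9], and polynomial-size DNF formulas have sign rank $2^{\Omega(\ell^{1/3})}$ [20]. Small networks with one hidden layer represent both classes. Yet, for large $\ell$, *every* architecture with polynomially many weights has a chance-level local minimum on some set of $O(m^2)$ correctly labelled patterns.

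## 4. Convex problems with few parameters

We now show that the square in Theorem 1 cannot be avoided. Write $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$. A *second-order point* of a function is a stationary point with positive semidefinite Hessian. Every local minimum of a smooth function is one.

**Definition 3** *Let $\Phi:\mathbb T^k\to\mathbb R^N$ be smooth, $u$ a unit vector, and $L\ge0$. A point $w$ is an $L$-peak of $\Phi$ for $u$ if it is stationary for $\langle u,\Phi\rangle$ and, for all $\xi$,*

$$\xi^T\,\nabla^2\langle u,\Phi\rangle(w)\,\xi\le L\,\|\Phi'(w)\xi\|^2. \tag{4}$$

The definition comes from the chain rule. Let $w$ be a second-order point of $F\circ\Phi$, and suppose that $\nabla F\neq0$ and $\|\nabla^2F\|\le L\|\nabla F\|$ at $\Phi(w)$. Then $w$ is an $L$-peak for the descent direction $u=-\nabla F/\|\nabla F\|$.

**Theorem 2** *Let $k(k+1)/2\ge d$. There is a constant $B=B(k,d)$ with the following property. For all $R,L>0$ there is a trigonometric polynomial $\Phi:\mathbb T^{k+3}\to\mathbb R^d$, with $\Phi(0)=0$ and $\|\Phi\|\le BR$, such that $\langle u,\Phi(w)\rangle>R$ whenever $w$ is an $L$-peak for a unit vector $u$.*

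The idea is as follows. The first $k$ weights drive a *probe* whose output, once locally optimized, is positively correlated with $u$, whatever $u$ is. Raising the amplitude of the probe then always lowers the error. We use this amplitude to steer three more weights along a surface, on which the steps of the Frank–Wolfe method [10] are wired in advance.

**Lemma 2** *If $k(k+1)/2\ge d$, there is a smooth $V:\mathbb T^k\to\mathbb R^d$ such that $\langle u,V(\theta)\rangle>0$ whenever $\theta$ is a $0$-peak for a unit vector $u$.*

*Proof:* Choose $d$ pairs $0\le i<j\le k$, and assign them the phases $\omega_{ij}=2^{-1},\dots,2^{-d}$. With $\theta_0=0$, put

$$V_{ij}(\theta)=\cos(\theta_i-\theta_j-\omega_{ij}).$$

Regard $H=\langle u,V\rangle$ as a function of all $k+1$ angles. It is invariant under common shifts. At a $0$-peak, therefore, its full gradient vanishes and its full Hessian is negative semidefinite. The trace of this Hessian is $-2H$, so $H\ge0$.

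Suppose that $H=0$. Then the Hessian vanishes, and its off-diagonal entries give $u_{ij}V_{ij}=0$. Consider the graph formed by the pairs with $u_{ij}\ne0$. On each of its edges the cosine is zero. A cycle would put a signed sum of distinct phases in $\frac\pi2\mathbb Z$, whereas such a sum has modulus in $(0,1)$. The graph is thus a nonempty forest. At a leaf $i$, with edge $ij$, we get $|\partial H/\partial\theta_i|=|u_{ij}|\ne0$, a contradiction. $\diamond$

Let $M$ be a compact connected Riemannian manifold whose boundary components are divided into *entrances* (possibly none) and *exits* (at least one). A *funnel* on $M$ is a smooth function $b:M\to[-1,1]$ such that:

- its Laplacian satisfies $\Delta b>0$;
- on the entrances, $b=0$ and the outward derivative is negative;
- on the exits, $b=1$ and the outward derivative is positive.

Funnels exist. Take the harmonic function with these boundary values, and add a small positive multiple of the solution of $\Delta v=1$, $v|_{\partial M}=0$. The signs follow from Hopf's lemma, applied to $v$ when there is no entrance.

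A funnel can be continued along an attached cylinder, strictly monotonically in the cylinder coordinate $\tau$, so that it soon depends on $\tau$ alone. Indeed, if $f<f_1$ both increase with $\tau$ and $\chi(\tau)$ decreases from $1$ to $0$, then $\chi f+(1-\chi)f_1$ increases. We use such continuations without further comment.

The next lemma builds a switch. A probability vector $g$ selects exits known to be profitable, and the unknown profits $\beta_j$ cannot create a local maximum.

**Lemma 3** *Let $q\ge1$ and $0<\beta_-<\beta_+$. There are a compact orientable Riemannian surface $\Gamma$ with one entrance and $q$ exits, smooth functions $s_1,\dots,s_q:\Gamma\to[0,1]$ with disjoint supports, a smooth function $a(y,g)$ of $y\in\Gamma$ and of a probability vector $g\in\mathbb R^q$, and a number $\nu>0$, such that:*

1. *$s_j=1$ near exit $j$, and $s_j=0$ near the rest of the boundary.*
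2. *Near the boundary, $a$ does not depend on $g$. It equals $-\beta_-/4$ on the entrance, with negative outward derivative, and $-\beta_-/2$ on the exits, with positive outward derivative.*
3. *If $|\beta_j|\le\beta_+$ for all $j$, and $\beta_i\ge\beta_-$ whenever $g_i>0$, then $H=a(\cdot,g)+\sum_j\beta_js_j$ satisfies $\Delta H\ge\nu$ at its stationary points.*

*Proof:* Take a sphere with $q+1$ holes, and attach cylindrical arms $0,\dots,q$, each with outward coordinate $\tau\in[0,3]$. Arm $0$ ends in the entrance. Fix a metric. On arm $j\ge1$, let $s_j$ be a nondecreasing function of $\tau$, equal to $0$ for $\tau\le1$ and to $1$ for $\tau\ge2$. Elsewhere put $s_j=0$.

For each $i\ge1$, let $f_i$ be $\beta_-/4$ times a funnel on the sphere with holes, whose only exit is hole $i$. Continue it as follows:

- Along arm $i$, it increases to $\beta_-/2$.
- Along arm $0$, it decreases to $-\beta_-/4$.
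- Along every other arm, it decreases until $\tau=5/2$, has a nondegenerate minimum there as a function of $\tau$ alone, and then increases to $\beta_+-\beta_-/2$.

The derivative in $\tau$ vanishes only at these minima. Near the outer ends, let $f_i$ be affine in $\tau$ with slope $\pm1$. The functions

$$a_i=f_i-\beta_-s_i-\beta_+\sum_{j\ne i}s_j$$

then coincide near the boundary, where they behave as in claim 2.

Let $H_i=a_i+\sum_j\beta_js_j$, with $|\beta_j|\le\beta_+$ and $\beta_i\ge\beta_-$. Then $\partial_\tau H_i>0$ on arm $i$, and $\partial_\tau H_i<0$ on the other arms for $\tau\le2$. Thus $H_i$ can be stationary only on the central piece or on the circles $\tau=5/2$. At all such points $\Delta H_i>0$. By compactness in $(y,\beta)$, there are $\kappa,\nu>0$ such that, for all $i$ and all these $\beta$,

$$\Delta H_i+\kappa\|\nabla H_i\|^2\ge\nu\quad\text{on }\Gamma. \tag{5}$$

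Define $a=\kappa^{-1}\log\sum_i g_ie^{\kappa a_i}$. Then $H=\kappa^{-1}\log\sum_i g_ie^{\kappa H_i}$. At a stationary point of $H$, its Laplacian is the average of the left sides of (5), with weights proportional to $g_ie^{\kappa H_i}$. This proves claim 3. $\diamond$

We state the main step in a general form, since Section 5 uses it a second time.

**Lemma 4** *Let $\mathcal U\subset\mathbb R^N$ be a compact set of unit vectors, $h$ a continuous function on $\mathcal U$, and $K\subset\mathbb R^N$ a compact convex set containing $0$. Let $V:\mathbb T^k\to\mathbb R^N$ be smooth, and let $\mathcal U_\theta$ be the set of $u\in\mathcal U$ for which $\theta$ is a $0$-peak of $V$. Assume that, for every $\theta$:*

*(a) $\langle u,V(\theta)\rangle>0$ for all $u\in\mathcal U_\theta$;*

*(b) some $Q\in K$ satisfies $\langle u,Q\rangle>h(u)$ for all $u\in\mathcal U_\theta$.*

*Then, for all $L,\epsilon>0$, there is a trigonometric polynomial $\Phi:\mathbb T^{k+3}\to\mathbb R^N$, with $\Phi(0)=0$ and values within $\epsilon$ of $K$, such that $\langle u,\Phi\rangle>h(u)-\epsilon$ at every $L$-peak for every $u\in\mathcal U$.*

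*Proof:* Rescale $V$ so that $\|V\|\le1$.

*Step 1: reading the probe.* Let $Z_\eta$ be the compact set of pairs $(\theta,u)$ with

$$\|\nabla\langle u,V\rangle(\theta)\|\le\eta,\qquad \nabla^2\langle u,V\rangle(\theta)\preceq\eta I.$$

Since $Z_0$ is compact, a point $Q$ given by (b) at $\theta$ also works in a neighborhood of $\theta$. Choose a finite cover by such neighborhoods, with points $Q_1,\dots,Q_q$ and a subordinate smooth partition of unity $g=(g_1,\dots,g_q)$.

The sets $Z_\eta$ decrease to $Z_0$. By compactness, there is $\eta\in(0,1)$ such that all $(\theta,u)\in Z_\eta$ satisfy

$$\langle u,V(\theta)\rangle\ge\eta,\qquad \langle u,Q_i\rangle\ge h(u)+\eta\quad\text{whenever }g_i(\theta)>0. \tag{6}$$

Fix the switch $\Gamma$ of Lemma 3 with $\beta_-=\eta/2$ and $\beta_+=1+\operatorname{diam}K/\eta$. Let $\alpha>0$ be small, and put $\delta=\alpha^2$. Constants in $O(\cdot)$ will not depend on $\alpha$.

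*Step 2: the machine.* Choose a finite $(\eta\delta/4)$-net in $K$. For each net point $P$ and each $j$, choose a net point $P_j$ within $\eta\delta/4$ of $P+\delta(Q_j-P)$.

Give each $P$ a copy $\Gamma_P$ of the switch and a *junction* $\Lambda_P$. The junction is a sphere with holes, having one exit, and one entrance for each pair $(P',j)$ with $P'_j=P$. Join exit $j$ of $\Gamma_{P'}$ to that entrance by a cylinder. Join the exit of $\Lambda_P$ to the entrance of $\Gamma_P$ in the same way. Respecting orientations, we obtain a closed orientable surface $\mathcal M$.

Define a smooth map $\Psi:\mathcal M\to K$ by

$$\Psi=P+\sum_j s_j\,(P_j-P)\quad\text{on }\Gamma_P,$$

and by $\Psi=P$ on $\Lambda_P$ and its adjoining cylinders.

Define $A(y,\theta)=a(y,g(\theta))$ on the switches. Between switches, let $A$ rise from $-\beta_-/2$ to $-\beta_-/4$, independently of $\theta$. It is strictly monotone on the cylinders, and it is a rescaled and shifted funnel on each junction. Outside the switches, $A$ therefore has a direction of positive second derivative at each stationary point. Since all switches are identical, the $C^2$ norm of $A(y,\cdot)$ is $O(1)$, uniformly in $y$.

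Embed $\mathcal M$ in $\mathbb T^3$ with a tubular neighborhood $\mathcal M\times[-2,2]$, whose points we write as $z=(y,r)$. On each component of the complement of the open tube, let $b$ be a funnel without entrances. Continue $b$ into the tube, strictly increasing as $|r|$ decreases, so that $b=2-r^2/2$ for $|r|\le1$. Let $\rho(r)\ge0$ be smooth and positive exactly on $(-1,1)$, with $\rho(0)=1$ and $r\rho'(r)\le0$. Set

$$\Phi(z,\theta)=\rho(r)\Psi(y)+\bigl[\alpha+\delta\rho(r)A(y,\theta)+\delta b(z)\bigr]V(\theta), \tag{7}$$

where the terms containing $\rho$ vanish outside the tube. Note that $\Phi=\rho\Psi+O(\alpha)$ and $\rho\Psi\in K$.

*Step 3: there are no low peaks.* Suppose that $(z,\theta)$ is an $L$-peak for $u\in\mathcal U$ with $\langle u,\Phi\rangle\le h(u)-\epsilon$.

The first two $\theta$-derivatives of $\Phi$ are those of $\alpha V$, up to $O(\alpha^2)$. For unit directions in $\theta$, the right side of (4) is $O(\alpha^2)$. Hence $(\theta,u)\in Z_\eta$ for small $\alpha$, and (6) applies. Put $\lambda=\langle u,V(\theta)\rangle\in[\eta,1]$. There are four cases.

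*(i) The point $z$ is outside $\mathcal M\times(-1,1)$.* Stationarity in $z$ gives $\nabla b=0$, so $z$ is outside the tube. There $\Phi$ has zero derivative in $z$, while $\Delta_z\langle u,\Phi\rangle=\delta\lambda\Delta b>0$. This contradicts (4).

*(ii) We have $|r|<1$ and $\langle u,\Psi(y)\rangle>h(u)$.* For small $\alpha$ we have $\rho\langle u,\Psi\rangle\le h(u)-\epsilon/2$, and so $(1-\rho)\langle u,\Psi\rangle>\epsilon/2$. Thus $r\ne0$ and $\langle u,\Psi\rangle>\epsilon/2$. Consequently

$$\partial_r\langle u,\Phi\rangle=\rho'(r)\bigl(\langle u,\Psi\rangle+\delta\lambda A\bigr)-\delta\lambda r$$

has the strict sign of $-r$. This contradicts stationarity.

*(iii) We have $|r|<1$ and $y$ is outside the switches.* Then $\Psi$ is locally constant, and stationarity gives $\nabla_yA=0$. The derivative of $\Phi$ in $y$ vanishes, while $\langle u,\Phi\rangle$ has a positive second derivative in some direction of $y$. This contradicts (4).

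*(iv) We have $|r|<1$, $y\in\Gamma_P$, and $\langle u,\Psi(y)\rangle\le h(u)$.* Put $\beta_j=\langle u,P_j-P\rangle/(\delta\lambda)$, so that $|\beta_j|\le\beta_+$. If $g_i(\theta)>0$, then (6) and $\Psi(y)=P+O(\delta)$ give

$$\lambda\beta_i\ge\eta-\eta/4-O(\delta)\ge\eta/2,$$

and hence $\beta_i\ge\beta_-$. As a function of $y$, $\langle u,\Phi\rangle$ is a constant plus $\rho\delta\lambda H$, with $H$ as in Lemma 3. The derivative of $\Phi$ in $y$ is $O(\rho\delta)$. Taking the trace of (4) over the directions of $y$ yields $\rho\delta\eta\nu\le O(\rho^2\delta^2)$, which is false for small $\alpha$.

*Step 4: normalization.* The conditions excluded in Step 3 are closed, and $(z,\theta,u)$ ranges over a compact set. They therefore remain excluded when $\Phi$ is replaced by a trigonometric polynomial sufficiently close in $C^2$. Outside the tube, $\Phi=O(\alpha)$. Move the origin to such a point and subtract the value of $\Phi$ there. This preserves peaks and changes all values by $O(\alpha)$. Starting with $\epsilon/2$ in place of $\epsilon$ completes the proof. $\diamond$

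*Proof of Theorem 2:* Take $V$ from Lemma 2, scaled so that $\|V\|\le1$. By compactness, $\langle u,V\rangle\ge\lambda_0>0$ at all its $0$-peaks. Apply Lemma 4 with $\mathcal U$ the unit sphere, $h=2R$, $\epsilon=R$, and $K$ the ball of radius $3R/\lambda_0$. Condition (b) holds with $Q=3RV(\theta)/\lambda_0$, and we may take $B=1+3/\lambda_0$. $\diamond$

**Corollary 1** *Let $k(k+1)/2\ge d$ and $R,M,\epsilon>0$. There is a single trigonometric polynomial $\Phi:\mathbb T^{k+3}\to\mathbb R^d$, with $\Phi(0)=0$, such that for every convex $C^2$ function $F$ with $\|\nabla^2F\|\le M$, every second-order point $w$ of $F\circ\Phi$ satisfies*

$$F(\Phi(w))\le\min_{\|v\|\le R}F(v)+\epsilon.$$

*Proof:* Use Theorem 2 with $L=M(B+1)R/\epsilon$. If $\|\nabla F(\Phi(w))\|\le M/L$, convexity gives the claim. Otherwise $w$ is an $L$-peak for the descent direction $u$. For $\|v\|\le R$ we then have

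$$F(v)\ge F(\Phi(w))+\|\nabla F(\Phi(w))\|\,\langle u,\Phi(w)-v\rangle>F(\Phi(w)).\qquad\diamond$$

Parametrizations that preserve local minima exactly are the open ones [16], and a smooth open map cannot raise dimension. The tolerance $\epsilon$ is what allows the saving. Merely continuous open maps do exist from $\mathbb T^3$ onto cubes of any dimension [24]. They suggested the three extra weights in (7), and they show that some smoothness is needed in a lower bound such as Theorem 1.

## 5. Loading without local minima and generalization

We can now determine the two quantities of Definition 2.

**Theorem 3** *Let $d=d(\mathcal C,n)$. For every $0<\epsilon<1$,*

$$m_1(\mathcal C,n)=d,\qquad \sqrt{2d}-\tfrac32<m_2(\mathcal C,n)<\sqrt{2d}+4.$$

*The last bound is achieved by an analytic architecture, periodic in all its weights, whose second-order points all have $E<\epsilon$ on every admissible training set. Gradient descent with a sufficiently small constant step converges to such a point from almost every initialization.*

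*Proof:* Theorem 1, applied near the origin, gives $m_1\ge d$ and $m_2(m_2+3)/2\ge d$. These imply the lower bounds.

For the upper bounds, choose $\phi:X\to\mathbb R^d$ with $\|\phi\|\le1$ that makes every admissible training set linearly separable. If $d=\operatorname{sr}(\mathcal C)$, it exists by definition. If $d=n$, choose vectors any $n$ of which are linearly independent. There are finitely many pairs $(c,S)$, so they are separated by unit vectors with a common margin $\gamma>0$.

Let $\sigma(s)=\frac2\pi\arctan s$, $f=(1-\sigma)^2$, and $\psi=-f'=2(1-\sigma)\sigma'>0$. The ratio $|f''|/\psi$ is bounded by an absolute constant $C_0$. The perceptron $\sigma(\langle v,\phi(x)\rangle)$ has error

$$F(v)=\sum_xD(x)f(s_x),\qquad s_x=c(x)\langle v,\phi(x)\rangle.$$

Pairing its gradient with a separating vector, we obtain

$$\|\nabla F\|\ge\gamma\sum_xD(x)\psi(s_x)>0,\qquad \|\nabla^2F\|\le\frac{C_0}{\gamma}\|\nabla F\|. \tag{8}$$

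The perceptron thus has no stationary point, and its error tends to zero in a separating direction. This gives $m_1\le d$.

Now apply Theorem 2 with $k=\lceil\sqrt{2d}\rceil$, $L=C_0/\gamma$, and $R$ large, and put

$$Y(x,W)=\sigma\bigl(\langle\Phi(W),\phi(x)\rangle\bigr).$$

By (8), a second-order point $W$ is an $L$-peak. At $v=\Phi(W)$ we therefore have $\langle-\nabla F,v\rangle>R\|\nabla F\|$, and (8) gives

$$\sum_xD(x)\psi(s_x)(\gamma R-s_x)<0. \tag{9}$$

Fix $s_0>0$ with $f(s_0)<\epsilon/2$, and take $\gamma R\ge2s_0$. Since $\psi(s)=O(s^{-3})$ as $s\to+\infty$, the negative terms of (9) have total size $O(R^{-2})$. If $s_x\le s_0$, then $|s_x|\le BR$ implies that $\psi(s_x)(\gamma R-s_x)$ is at least a positive constant times $1/R$. These patterns therefore have total frequency $O(1/R)$, uniformly over training sets. As $f\le4$, we get $E<\epsilon$ for large $R$.

Finally, $E$ is analytic and periodic. Gradient descent with a step smaller than the reciprocal of a bound on $\|\nabla^2E\|$ therefore converges to a stationary point [2]. The initializations from which it converges to a point with a negative Hessian eigenvalue form a null set [15]. $\diamond$

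The frequencies in Theorem 1 may be very unequal. In the classical setting of equally weighted examples with arbitrary real targets, the same threshold appears. There we can also determine how bad the local minima must be below it.

**Theorem 4** *Let $X$ consist of $n$ patterns, each of frequency $1/n$, let the targets range over $[-1,1]^n$, and let $\epsilon>0$. If $m(m+3)/2<n$, every architecture with $m$ weights has, for some targets, a local minimum with*

$$E>1-\frac{m(m+3)}{2n}-\epsilon.$$

*For every $m\ge4$, there is an analytic periodic architecture with $m$ weights whose second-order points satisfy, for all targets,*

$$E\le\max\Bigl\{0,\;1-\frac{(m-2)(m-3)}{2n}\Bigr\}+\epsilon.$$

*Proof:* Take a regular $W_0$ close to the origin. The targets in $[-1,1]^n$ satisfying (3) form a polytope, which contains $Y(\cdot,W_0)$. It is cut from the cube by $p$ linear equations, so each vertex has at least $n-p$ coordinates equal to $\pm1$. For such targets, Lemma 1 gives the first claim.

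For the second, put $d=\min\{n,(m-2)(m-3)/2\}$. Apply Corollary 1, with $k=m-3$, $R=\sqrt d$, and $M=2$, to the outputs on $d$ patterns. Output zero on the others. $\diamond$

It remains to address the concern of [11] that designs without local minima may be incompatible with generalization. At the cost of a factor $\sqrt2$ in the number of weights, the machine can be confined to the convex hull of any class we choose.

**Theorem 5** *Let $K$ be the convex hull of $\mathcal C\cup\{0\}$ in $\mathbb R^X$. For all $n$ and $\epsilon>0$, there is an analytic periodic architecture with at most $2\sqrt n+7$ weights such that:*

1. *Every function $Y(\cdot,W)$ is uniformly within $\epsilon$ of an element of $K$.*
2. *On every training set with at most $n$ patterns and targets in $[-1,1]$, the error at every second-order point exceeds the least error in $K$ by at most $\epsilon$.*

*Proof:* Let $\mathcal U$ be the set of unit vectors in $\mathbb R^X$ with at most $n$ nonzero entries. Let $T$ be a $2n\times|X|$ Vandermonde matrix with distinct nodes. The map $u\mapsto\hat u=Tu/\|Tu\|$ is continuous and injective on the compact set $\mathcal U$, so its inverse is uniformly continuous.

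We first build a probe that identifies $u$. Let $\zeta(v)=v/\sqrt{1+\|v\|^2}$ on $\mathbb R^{2n}$, and put $G(v)=\langle\hat u,\zeta(v)\rangle$. The gradient of $G$ never vanishes. Given $R$, the ratio $\|\nabla^2G\|/\|\nabla G\|$ is thus bounded by some $L$ on $\|v\|\le BR$, uniformly in $\hat u$. Take $\Phi_1$ from Theorem 2 with these $R,L$, with $d=2n$, and with $k=\lceil2\sqrt n\rceil$. Set

$$V=T^{T}\zeta(\Phi_1).$$

A $0$-peak $\theta$ of $V$ for $u$ is a second-order point of $-G\circ\Phi_1$. At $v=\Phi_1(\theta)$ we therefore have $\langle\nabla G,v\rangle>R\|\nabla G\|$. Write $\hat u_\perp$ for the component of $\hat u$ orthogonal to $v$. Direct calculation gives

$$\langle\nabla G,v\rangle=\frac{\langle\hat u,v\rangle}{(1+\|v\|^2)^{3/2}},\qquad \|\nabla G\|\ge\frac{\|\hat u_\perp\|}{(1+\|v\|^2)^{1/2}}.$$

Hence $\langle\hat u,v\rangle>0$ and $\|\hat u_\perp\|<1/(2R)$. The first inequality is condition (a) of Lemma 4. Together they show that the sets $\mathcal U_\theta$ have uniformly small diameter when $R$ is large.

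Fix $0<\epsilon'<1$, and put $h(u)=\max_{Q\in K}\langle u,Q\rangle-\epsilon'$. For large $R$, a maximizer for one element of $\mathcal U_\theta$ satisfies (b) for all of them. Apply Lemma 4 with tolerance $\epsilon'$ and peak constant $2/\epsilon'$. It gives a map $\Phi$ with $k+6$ weights, whose coordinates we take as the outputs $Y(x,\cdot)$.

The error is $F\circ\Phi$, where $F$ is convex and $\|\nabla^2F\|\le2$. The gradient of $F$ has at most $n$ nonzero entries, and its norm is at most $6$ on the image of $\Phi$. Consider a second-order point. If $\|\nabla F\|\le\epsilon'$ there, convexity bounds the excess error by $\epsilon'(1+\operatorname{diam}K)$. Otherwise the point is a $(2/\epsilon')$-peak for its descent direction $u\in\mathcal U$, and the excess is at most

$$\|\nabla F\|\max_{Q\in K}\langle u,Q-\Phi\rangle\le12\epsilon'.$$

A sufficiently small $\epsilon'$ gives both claims. $\diamond$

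Suppose that $\mathcal C$ has VC dimension $v\ge1$, and that $n$ examples of a concept in $\mathcal C$ are drawn independently from any distribution. The Rademacher complexity of $\mathcal C\cup\{0\}$ is $O(\sqrt{v/n})$, and it is unchanged by taking the convex hull [3]. Hence, with probability at least $1-\delta$, *every* local minimum of this machine has expected error

$$O\left(\epsilon+\sqrt{\frac{v+\log(1/\delta)}{n}}\right)$$

on new patterns. For constant accuracy and confidence, $O(\sqrt v)$ weights thus suffice for a design whose local minima all generalize.

## 6. Conclusions

We have determined the cost of removing local minima when the designer may choose any piecewise smooth architecture. Memorization and linear separation are optimal for removing bad stationary points. Allowing saddles reduces the number of weights from $d$ to $\sqrt{2d}+O(1)$, and no further. When all training sets are admitted, polynomially many weights suffice exactly for the classes of polynomial sign rank.

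The saving does not give fast learning, and numerical precision is an unavoidable obstacle. There are $2^{\Omega(n)}$ binary target vectors at mutual root mean square distance at least $1$. By a packing argument, a $2\pi$-periodic machine with $O(\sqrt n)$ weights that fits all of them with error below $1/16$ has Lipschitz constant $2^{\Omega(\sqrt n)}$. In the terms of [11], such a machine trades one source of suspiciousness for another.
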